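# Pure Rows Maximize the BDeu Score: A Proof by Inserting Records

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact structure discovery in Bayesian networks uses upper bounds on the score of a parent set to prune its search. Singh and Moore (2005) base such a bound on the theorem that the best way to split a row of counts, under the BDeu score, is into *pure* rows. We prove this theorem by inserting the records one at a time and comparing two fractions at each insertion. The proof needs no lemmas, treats all splits at once, and shows that the maximizer is unique.

**Keywords:** Bayesian networks, structure learning, BDeu, virtual rows, Pólya urn

## 1 Introduction

A variable in a network on $n$ nodes has $2^{n-1}$ candidate parent sets, and scoring them all is expensive. The dynamic programming algorithm of Singh and Moore (2005) skips some of them by asking how well a parent set could score if it also contained a perfect predictor of the child. The only theorem of that paper, its theorem 1, states that the pure rows created by such a predictor maximize the BDeu score.

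The original argument uses three facts about the Gamma and digamma functions, three lemmas, and an estimate for redistributing the counts of one row among the others. We replace all of this with the observation that *no record contributes more to the score of an arbitrary split than it does to the score of the pure split*. Checking this takes one line, inequality (3) in appendix B.

## 2 Problem Description

Let the child variable $x$ take $r\ge 2$ values. (If $r=1$, every score below equals 1.) A *row* is a vector $v=(n_1,\dots,n_r)$ of nonnegative integers. It counts, by value of $x$, the records that match one assignment to the parents. The score of a row with prior weight $\alpha>0$ is

$$\mathcal B_\alpha(v)=\frac{(\alpha/r)_{n_1}\cdots(\alpha/r)_{n_r}}{(\alpha)_{n_1+\dots+n_r}},\tag{1}$$

where $(z)_n=z(z+1)\cdots(z+n-1)$ and $(z)_0=1$. The score of a collection of rows is the product of their scores. Appendix A relates this to the usual formula for BDeu.

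Fix a row $N=(N_1,\dots,N_r)$. Adding a parent $x^*$ with $m$ values produces a *split* of $N$, that is, a list of *virtual rows* $v_1,\dots,v_m$ whose sum is $N$. The split is *pure* if, apart from order and empty rows, it consists of the rows $(0,\dots,0,N_k,0,\dots,0)$ for $k=1,\dots,r$. Equivalently, two records share a virtual row exactly when they share a value of $x$. Empty rows score 1, so the pure split with weight $\beta$ per row scores

$$\mathcal P_\beta(N)=\prod_{k=1}^r\frac{(\beta/r)_{N_k}}{(\beta)_{N_k}}.\tag{2}$$

The task is to show that the pure split has the highest score.

## 3 Optimality of Pure Rows

How does the score change when one record arrives? By (1) it is multiplied by a single fraction. This fraction is helped by earlier records in the same row that agree with the new one, and hurt by those that disagree. In the pure split a record meets every earlier record that agrees with it, and none that disagrees. No other split can offer it more.

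**Theorem 1.** *Let $0<\beta\le\alpha$. Every split $v_1,\dots,v_m$ of a row $N$, into any number of virtual rows, satisfies*

$$\prod_{j=1}^m\mathcal B_\alpha(v_j)\le\mathcal P_\beta(N).$$

*When $\alpha=\beta$, equality holds if and only if the split is pure.*

The proof is in appendix B.

### 3.1 Prior Weights

The statement of Singh and Moore does not say how the competing splits are weighted. Theorem 1 covers both natural conventions.

- **A common weight.** Their calculation gives the pure and impure rows the same weight, written $\alpha'_{ij}$. This is the case $\alpha=\beta$, and it holds with no restriction on the number of rows.
- **Weights recomputed from the arity.** If the original row has weight $w$, BDeu gives each of $m$ virtual rows the weight $w/m$. Take $\alpha=w/m$ and $\beta=w/M$. Then a pure split by a variable of arity $M\ge r$ scores at least as well as every split of arity $m\le M$. In particular, every split is matched or beaten by the pure split of arity $\max(m,r)$.

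Under the second convention the condition $m\le M$ cannot be dropped.

**Example 1.** *Let $r=2$, $w=1$ and $N=(n+1,n)$. For large $n$, the split $(n,0),(1,0),(0,n)$ with weight $1/3$ scores higher than the pure split with weight $1/2$.*

The calculation is in appendix B.

### 3.2 Bounding Extensions

A search over parent sets needs one bound that holds for every extension of the current set. Theorem 1 supplies it, provided the pure rows receive the smallest weight that any extension can have.

**Corollary 1.** *Let $a$ be the equivalent sample size. Let $N^{(1)},\dots,N^{(q)}$ be the rows of $x$ given a parent set $PS$, and let $d$ be the total number of their nonzero entries. If $PS'\supseteq PS$ has at most $Q$ joint assignments, then*

$$\mathrm{BDeu}(x\mid PS')\le\prod_{j=1}^q\mathcal P_{a/Q}\big(N^{(j)}\big)\le r^{-d}.$$

The outer bound $r^{-d}$ is known (section 4). The corollary is also proved in appendix B.

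## 4 Related Work

The theorem and the idea of virtual rows are due to Singh and Moore (2005). Their argument sorts the counts, dissolves the smallest pure row into the others, and estimates a ratio of rising factorials. It sets aside splits with more than $r$ rows by a remark about the number of parameters. Their lemma 1 states that the score of a pure row is nonincreasing in its weight. Our proof contains that fact and does not invoke it.

The closest later work concerns the pruning bound $r^{-d}$. It is due to Cussens and Bartlett (2012), strengthens a rule of de Campos and Ji (2011), and is restated by Liao et al. (2019). Correia et al. (2020, lemmas 3–5) derive and sharpen it. They use supermultiplicativity of the rising factorial to separate a row into single-valued pieces, and then bound each piece by $1/r$. That separation step, without their extra sharpening factor, is the first inequality of (3) multiplied over a row. Their sharper bounds use more information about the data, and we do not claim to improve on them.

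The bound $r^{-d}$ does not give theorem 1. It is the limit of the pure score as $\beta\to0$, and it strictly exceeds the pure score at every positive weight as soon as some count is at least 2. To reach theorem 1 from the separation step, one would still have to merge pieces with the same value and then compare weights. Inserting records performs all three steps together.

In a different setting, Jerdee et al. (2024) show that a Dirichlet-multinomial mutual information between two labelings is greatest when they coincide. There the prior weight is optimized, and it is zero for coinciding labelings, so the comparison is again with the limiting score. Suzuki (2017) shows that BDeu can reward an extra parent that does not improve the fit, which is the effect behind example 1.

Writing a Dirichlet marginal likelihood as a product of one-record predictions is classical. It is the Pólya urn scheme, it is an instance of the prequential factorization (Dawid, 1984), and it is used to derive the BD score (Heckerman et al., 1995). Our contribution is only to run two splits on the same sequence of records and compare them factor by factor. We know of no earlier proof of theorem 1 by this route.

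## 5 Conclusions

Pure rows maximize the BDeu score because they maximize each of its factors. This paper (i) reduces the theorem of Singh and Moore to one comparison of fractions, (ii) identifies the cases of equality, and (iii) gives a choice of prior weight under which the virtual rows bound is valid for all extensions of a parent set.

## A BDeu Scoring

Suppose the parent set $PS$ has $q$ joint assignments. Let $N_{jk}$ count the records with the $j$th assignment and the $k$th value of $x$, and let $N_{j}=\sum_kN_{jk}$. For equivalent sample size $a>0$, put $\alpha=a/q$. The BDeu score (Buntine, 1991; Heckerman et al., 1995) is

$$\mathrm{BDeu}(x\mid PS)=\prod_{j=1}^q\frac{\Gamma(\alpha)}{\Gamma(\alpha+N_j)}\prod_{k=1}^r\frac{\Gamma(\alpha/r+N_{jk})}{\Gamma(\alpha/r)}.$$

Since $\Gamma(z+n)/\Gamma(z)=(z)_n$, the $j$th factor is the row score (1). Singh and Moore take $a=1$.

## B Proofs

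The proof of the theorem uses only formulas (1) and (2).

**Theorem 1.** *Let $0<\beta\le\alpha$. Every split $v_1,\dots,v_m$ of a row $N$ satisfies $\prod_j\mathcal B_\alpha(v_j)\le\mathcal P_\beta(N)$. When $\alpha=\beta$, equality holds if and only if the split is pure.*

*Proof.* Start with empty rows, so that both sides equal 1, and insert the records one at a time in any order. Consider a record of value $k$ that belongs in row $v_j$. Among the records inserted before it, let $u$ lie in row $v_j$, let $t$ have value $k$, and let $s$ do both. Then $s\le u$ and $s\le t$.

By (1) and (2), inserting this record multiplies the left side by $\frac{\alpha/r+s}{\alpha+u}$ and the right side by $\frac{\beta/r+t}{\beta+t}$. Since $s\le u$ and $s/\alpha\le t/\beta$, these positive factors satisfy

$$\frac{\alpha/r+s}{\alpha+u}\;\le\;\frac{\alpha/r+s}{\alpha+s}\;=\;1-\frac{1-1/r}{1+s/\alpha}\;\le\;1-\frac{1-1/r}{1+t/\beta}\;=\;\frac{\beta/r+t}{\beta+t}.\tag{3}$$

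Multiplying over all records gives the inequality.

When $\alpha=\beta$, equality holds exactly when $u=s=t$ at every insertion. This says that two records share a row if and only if they share a value, which is purity. □

The remaining two proofs concern sections 3.1 and 3.2 and are not needed for the theorem.

*Proof of example 1.* Write $p_\beta(n)=\prod_{t=0}^{n-1}\frac{\beta/2+t}{\beta+t}$. The three-row split scores $\frac12\,p_{1/3}(n)^2$. The pure split scores $p_{1/2}(n+1)\,p_{1/2}(n)\le p_{1/2}(n)^2$. Finally,

$$\frac{p_{1/3}(n)}{p_{1/2}(n)}=\prod_{t=0}^{n-1}\frac{(6t+1)(4t+2)}{(6t+2)(4t+1)}=\prod_{t=0}^{n-1}\left(1+\frac{t}{(3t+1)(4t+1)}\right),$$

which tends to infinity because $\sum_t \frac{t}{(3t+1)(4t+1)}$ diverges. □

*Proof of corollary 1.* The rows of $x$ given $PS'$ that extend the $j$th assignment to $PS$ form a split of $N^{(j)}$. Their common weight is at least $\beta=a/Q$. Applying theorem 1 for each $j$ and multiplying gives the first inequality. For the second, a nonzero count $c$ contributes $\prod_{t=0}^{c-1}\frac{\beta/r+t}{\beta+t}$ to (2). The factor with $t=0$ equals $1/r$, and the others are less than 1. □
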